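\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\ESS}{ESS}

\title{Convergence of discrete fixed-point samplers from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural sampler that trains on its own output needs a guarantee that
this feedback leads to the target. He et al.\ (2026) give one for the
population version of DIG-IN, which fits Gibbs labels under tempered
importance weights. However, their proof uses separate arguments for
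random reveal orders, a fixed order with tempering, a fixed order
without weights, and adaptive tempering. In this work, we obtain all
four cases from one inequality with a short, elementary proof. Averaging
Gibbs labels shrinks log-ratio errors by a definite factor, and
discounting later reveals makes the accumulation of error along a fixed
order arbitrarily small. The full theorem follows under its original
assumptions. For a fixed order, the proof also gives geometric
convergence for every sequence of tempering exponents, including
sequences that tend to zero.
\end{abstract}

\section{Introduction}

Many computations in statistical physics and machine learning call for
samples from a discrete distribution known only up to a constant. Let
$x=(x^1,\ldots,x^D)\in\A^D$ be a configuration of $D$ sites over a finite
alphabet $\A$. We can evaluate a function $\tilde p>0$ and wish to sample
from
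\begin{equation}
 p(x)=\frac{\tilde p(x)}{Z},\qquad Z=\sum_{x\in\A^D}\tilde p(x).
\end{equation}
The Discrete Gibbs Iterative Neural Sampler (DIG-IN) of
\citet{he2026fixed} learns to do so without data. It generates
configurations with a masked diffusion model, weights them by importance
weights raised to a power $\nu\in[0,1]$, and refits the model to the
single-site conditionals of $p$ at those configurations.

The main theorem of that paper (Theorem~3.2, in long form Theorem~B.1)
concerns the exact population version of this loop. The target is always
a fixed point, and it is reached in one step when $\nu=1$. With a random
reveal order, the loop converges globally if $2D(1-\nu)<1$. With a fixed
order, it converges for every constant $\nu$, and for varying exponents
bounded away from zero, such as those chosen by effective sample size
(ESS). The original proof, to our knowledge the only one so far, treats
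these regimes one at a time in its Appendices~B.2--B.6.

In this work, we prove the whole theorem at once. Our argument
\textit{i)} shows that fitting Gibbs labels strictly contracts log-ratio
error, so that $\nu=0$ and adaptive exponents need no separate treatment
(Section~\ref{sec:strict}), \textit{ii)} covers fixed and random orders
by one scalar inequality for a discounted error
(Section~\ref{sec:discount}), and \textit{iii)} recovers each of the
original rates, slightly improved, by a choice of the discount
(Section~\ref{sec:theorem}). The complete proof is in
Appendix~\ref{app:proof} and relies on no outside result.

\section{Background: Gibbs labels and the population iteration}
\label{sec:background}

This section recalls the setting of \citet[Appendix~B]{he2026fixed}. We
write $x_R$ for the restriction of $x$ to a set of sites $R$, $x^{-d}$
for $x$ with site $d$ removed, and $\osc f=\max f-\min f$.

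\paragraph{Predictors and reveal orders.}
A \emph{context} $C=(R,d,u)$ consists of revealed sites $R$, their values
$u\in\A^R$, and a queried site $d\notin R$. A \emph{predictor} $g$ assigns
a strictly positive distribution $g^d(\cdot\mid u)$ on $\A$, called a
head, to each context in a fixed set $\mathcal C$ of trained contexts.
The sampler draws an order $\sigma$ of the sites from a law $\rho$,
independently of the values, and then outputs $x$ with probability
\begin{equation}
 q_g(x\mid\sigma)=\prod_{j=1}^D
 g^{\sigma_j}(x^{\sigma_j}\mid x_{\sigma_{<j}}).
 \label{eq:proposal}
\end{equation}
We assume that $\mathcal C$ contains every context occurring in
\eqref{eq:proposal} when $\rho(\sigma)>0$; it may contain others. The
target predictor is $g_*^d(c\mid u)=p(X^d=c\mid X_R=u)$. By the chain
rule, $q_{g_*}(\cdot\mid\sigma)=p$.

\paragraph{Tempered Gibbs-label fitting.}
The \emph{Gibbs labels} and their smallest entry are
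\begin{equation}
 h^d(c\mid x^{-d})=p(X^d=c\mid X^{-d}=x^{-d}),\qquad
 \epsilon=\min_{d,c,x}h^d(c\mid x^{-d})>0.
\end{equation}
Weighting each draw by $(\tilde p(x)/q_g(x\mid\sigma))^\nu$ produces the
training distribution
\begin{equation}
 r_{\nu,g}(x)\;\propto\;p(x)\sum_\sigma\rho(\sigma)
 \left(\frac{q_g(x\mid\sigma)}{p(x)}\right)^{1-\nu}.
 \label{eq:tempered}
\end{equation}
The draws are masked independently of their values and orders, and each
head is fitted to the labels by cross-entropy. An expected cross-entropy
is minimized by the mean label, so exact fitting returns
\begin{equation}
 [\Phi_\nu(g)]^d(c\mid u)
 =\E_{X\sim r_{\nu,g}}\bigl[h^d(c\mid X^{-d})\bigm| X_R=u\bigr].
 \label{eq:update}
\end{equation}
The population iteration is $g_{k+1}=\Phi_{\nu_k}(g_k)$. Given the
importance weights $w_1,\ldots,w_B$ of a batch from $g_k$ and a fraction
$\xi\in(0,1)$, the \emph{ESS rule} takes for $\nu_k$ the largest
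$\nu\in[0,1]$ with
$\ESS(\nu)=(\sum_iw_i^\nu)^2/\sum_iw_i^{2\nu}\ge\xi B$. This exponent
exists because $\ESS$ is continuous and $\ESS(0)=B$.

\paragraph{Log-ratio error.}
We keep the error measure of \citet{he2026fixed},
\begin{equation}
 \delta_C(g)=\osc_{c\in\A}\,\log\frac{g^d(c\mid u)}{g_*^d(c\mid u)},
 \qquad \Delta(g)=\max_{C\in\mathcal C}\delta_C(g).
\end{equation}
Both heads sum to one, so zero lies between the minimum and the maximum
of their log-ratio. Hence
\begin{equation}
 \left|\log\frac{g^d(c\mid u)}{g_*^d(c\mid u)}\right|\le\delta_C(g)
 \qquad\text{for all }c\in\A.
 \label{eq:abs}
\end{equation}
In particular, $\Delta(g)=0$ exactly when $g=g_*$, and $\Delta(g_k)\to0$
implies $g_k\to g_*$ and $q_{g_k}(\cdot\mid\sigma)\to p$.

\section{One inequality for all regimes}

We first describe the gain from fitting (Section~\ref{sec:strict}), then
the loss from generation (Section~\ref{sec:discount}), and finally state
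the theorem that results from comparing them
(Section~\ref{sec:theorem}).

\subsection{From positive labels to strict contraction}
\label{sec:strict}

The original analysis shows that fitting does not increase log-ratio
error. All decay of that error must then come from the factor $1-\nu$.
This is why $\nu=0$ needs a second proof in another metric, and why
adaptive exponents must be kept away from zero. However, every entry of
a label is at least $\epsilon$. Reweighting a distribution by the label
of any symbol therefore preserves a common part of mass $\epsilon$, which
cancels when two symbols are compared. Fitting thus gains a factor
$1-\epsilon$ for every $\nu$ (Lemma~\ref{lem:fit}).

\subsection{From reveal orders to a discounted error}
\label{sec:discount}

Generation works against this gain, since it adds up the errors of $D$
heads. With a fixed order, however, conditioning on a prefix removes the
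errors of the earlier heads, and we are free to discount the later ones.
Whenever the order is fixed, we label the sites so that it is
$1,\ldots,D$. Let $n(R)$ be the largest $n\ge0$ with
$\{1,\ldots,n\}\subseteq R$. For $t\in(0,1]$, define
\begin{equation}
 \Delta_t(g)=\max_{C=(R,d,u)\in\mathcal C}t^{-n(R)}\delta_C(g),
 \qquad K(t)=1+2\sum_{j=1}^{D-1}t^j.
\end{equation}
Since $0\le n(R)\le D-1$, we have $\Delta\le\Delta_t\le t^{1-D}\Delta$.
The inequality of our title (Proposition~\ref{prop:main}) is
\begin{equation}
 \Delta_t(\Phi_\nu(g))\le(1-\epsilon)(1-\nu)\,K(t)\,\Delta_t(g)
 \qquad\text{if $t=1$ or the order is fixed.}
 \label{eq:main}
\end{equation}
Its three factors come from fitting, tempering and generation. For a
fixed order we may take $t$ small, which brings $K(t)$ as close to one as
we like.

\subsection{From the inequality to convergence}
\label{sec:theorem}

\begin{theorem}[Convergence of the DIG-IN population iteration]
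\label{thm:main}
In the setting of Section~\ref{sec:background}, the following hold for
all predictors $g$ and $g_0$.
\begin{enumerate}[label=(\roman*)]
\item $\Phi_\nu(g_*)=g_*$ for every $\nu\in[0,1]$, and $\Phi_1(g)=g_*$.
\item For a fixed reveal order, any exponents
$\nu_0,\nu_1,\ldots\in[0,1]$, and every $k\ge1$,
\begin{equation}
 \Delta(g_k)\le e^2\,(k+1)^{D-1}(1-\epsilon)^k\,\Delta(g_0)
 \prod_{i<k}(1-\nu_i).
 \label{eq:fixed}
\end{equation}
Hence $g_k\to g_*$ for every choice of exponents, including
$\nu_k\equiv0$ and every realization of the ESS rule.
\item For any order law $\rho$ and any $\nu\in[0,1]$,
\begin{equation}
 \Delta(\Phi_\nu(g))\le(2D-1)(1-\epsilon)(1-\nu)\,\Delta(g).
 \label{eq:any}
\end{equation}
Hence $g_k\to g_*$ for every constant exponent with $2D(1-\nu)<1$.
\end{enumerate}
\end{theorem}

This contains Theorems~3.2 and~B.1 of \citet{he2026fixed}. Their rate
$O(k^{D-1}(1-\nu)^k)$ follows from \eqref{eq:fixed} by dropping
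$(1-\epsilon)^k$, and their factor $2D(1-\nu)$ is at least the one in
\eqref{eq:any}. Their observation that the ESS exponents stay away from
zero is no longer needed for convergence, and is recovered as a
consequence in Appendix~\ref{app:ess}.

\section{Related work}

\paragraph{The original convergence analysis.}
The closest work is \citet{he2026fixed}, to whom the iteration and the
theorem are due. We take from them the error $\Delta$, the bound
\eqref{eq:abs}, and the observation that, given a prefix, the error of
the next head counts once and that of each later head twice. They also
use $\epsilon$, for a total-variation contraction at $\nu=0$ and for a
lower bound on the proposal. At $t=1$, our argument is close to theirs
for random orders. The saving is that the same computation now replaces
their three fixed-order arguments (Table~\ref{tab:compare}).

\begin{table}[ht]
\caption{\textbf{The two proofs by regime.} Appendix numbers refer to
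\citet{he2026fixed}. Each proof also has a fitting estimate:
non-expansion there (B.2), and Lemma~\ref{lem:fit} here.}
\label{tab:compare}
\centering\small
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}Xl@{}}
\toprule
Regime & Original argument & Here \\
\midrule
Random order & Accumulation of head errors (B.3)
 & \eqref{eq:main} at $t=1$ \\
Fixed order, $\nu>0$ & Comparison of suffix laws, a recursion for $D$
 errors, powers of a triangular matrix (B.4)
 & \eqref{eq:main} at $t=1/(k+1)$ \\
Fixed order, $\nu=0$ & Time-varying Gibbs kernels in total variation,
 stationarity for their limit, backward induction on sites (B.5)
 & No further step \\
Fixed order, ESS rule & Uniform bounds on proposals, weights and
 exponents (B.6) & No further step \\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Contraction in Hilbert's projective metric.}
The error $\delta_C$ is Hilbert's projective distance between two heads,
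and Lemma~\ref{lem:fit} is a form, with a non-optimal constant, of the
theorem of \citet{birkhoff1957} that positive matrices contract this
distance. The method by which we prove it is also known: one
differentiates along a path \citep{nussbaum1994} and bounds the
derivative by the overlap argument of Doeblin and Dobrushin. See
\citet{gaubert2013} and, for a recent account, \citet{cao2026}.

\paragraph{Geometric weights.}
Scaling coordinates by powers of a small number is the standard way to
make the off-diagonal part of a triangular matrix negligible
\citep[Lemma~5.6.10]{horn2013}. Comparing two sequences by their first
disagreement is familiar from symbolic dynamics \citep{bowen1975}. Our
contribution is to combine these devices into the single estimate
\eqref{eq:main}.

\section{Conclusion}

We derived the convergence theorem for DIG-IN from one inequality. The
proof shows that, for a fixed reveal order, the Gibbs labels alone force
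geometric convergence, and each tempered step improves the bound by a
further factor $1-\nu_k$.

\paragraph{Limitations and future work.}
Like the original theorem, ours assumes a strictly positive target and
exact population fitting. The constant $\epsilon$ can be very small at
low temperature, and $(k+1)^{D-1}$ is large in high dimension, so
\eqref{eq:fixed} is not a practical estimate of training time. We do not
decide whether the iteration converges for random orders and small $\nu$.

\appendix

\section{Convergence of the population iteration}
\label{app:proof}

\subsection{Fitting contracts log-ratio error}

\begin{lemma}[Gain from fitting]
\label{lem:fit}
Let $C=(R,d,u)\in\mathcal C$, and let $f$ be the restriction of
$\log(r_{\nu,g}/p)$ to $\{x:x_R=u\}$. Then
$\delta_C(\Phi_\nu(g))\le(1-\epsilon)\osc f$.
\end{lemma}

\begin{proof}
For $s\in[0,1]$, let $p_s$ be the distribution on $\{x:x_R=u\}$
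proportional to $p\,e^{sf}$, with expectation $\E_s$. Write
$h_c(x)=h^d(c\mid x^{-d})$. Then $\E_0h_c=g_*^d(c\mid u)$ by the tower
property, and $\E_1h_c=[\Phi_\nu(g)]^d(c\mid u)$ by \eqref{eq:update}.
Since $\epsilon\le h_c\le1$, the function $v_c=h_c/\E_sh_c-\epsilon$ is
nonnegative, and $\E_sv_c=1-\epsilon$. For any symbols $a,b$, therefore,
\[
 \frac{\mathrm d}{\mathrm ds}\log\frac{\E_sh_a}{\E_sh_b}
 =\frac{\E_s[h_af]}{\E_sh_a}-\frac{\E_s[h_bf]}{\E_sh_b}
 =\E_s[v_af]-\E_s[v_bf]
 \le(1-\epsilon)(\max f-\min f).
\]
Integrate over $s\in[0,1]$ and maximize over $a,b$.
\end{proof}

\subsection{One update in the discounted error}

\begin{proposition}[One-step bound]
\label{prop:main}
Let $t\in(0,1]$. If $t=1$ or the order is fixed, then \eqref{eq:main}
holds for every predictor $g$ and every $\nu\in[0,1]$.
\end{proposition}

\begin{proof}
Put $M=\Delta_t(g)$ and take $\sigma$ with $\rho(\sigma)>0$. By the chain
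rule,
\[
 L_\sigma(x):=\log\frac{q_g(x\mid\sigma)}{p(x)}=\sum_{j=1}^D\ell_j(x),
 \qquad
 \ell_j(x)=\log\frac{g^{\sigma_j}(x^{\sigma_j}\mid x_{\sigma_{<j}})}
                    {g_*^{\sigma_j}(x^{\sigma_j}\mid x_{\sigma_{<j}})}.
\]
Under either hypothesis, every head used at step $j$ has error at most
$t^{j-1}M$.

Fix $C=(R,d,u)\in\mathcal C$ and $x\ne y$ with $x_R=y_R=u$. Let $m$ be
the first step at which $x^{\sigma_m}\ne y^{\sigma_m}$. The difference
$\ell_j(x)-\ell_j(y)$ vanishes for $j<m$. For $j=m$ it compares two
symbols in the same head, so it is at most $t^{m-1}M$. For $j>m$ it is at
most $2t^{j-1}M$ by \eqref{eq:abs}. Summing,
\[
 L_\sigma(x)-L_\sigma(y)\le t^{m-1}K(t)M\le t^{n(R)}K(t)M.
\]
The last step is trivial for $t=1$. For the fixed order it holds because
$x$ and $y$ agree on sites $1,\ldots,n(R)$, so that $m>n(R)$.

By \eqref{eq:tempered}, $r_{\nu,g}/p$ is proportional to
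$\sum_\sigma\rho(\sigma)e^{(1-\nu)L_\sigma}$. Each summand at $x$ is at
most $\exp\{(1-\nu)t^{n(R)}K(t)M\}$ times its value at $y$, and hence so
is the sum. Lemma~\ref{lem:fit} now gives
\[
 \delta_C(\Phi_\nu(g))\le(1-\epsilon)(1-\nu)\,t^{n(R)}K(t)M.
\]
Divide by $t^{n(R)}$ and maximize over $C$.
\end{proof}

\subsection{Choosing the discount: proof of Theorem~\ref{thm:main}}

\begin{proof}
Taking $t=1$ in \eqref{eq:main} gives (iii), since $\Delta_1=\Delta$ and
$K(1)=2D-1$. The right-hand side of \eqref{eq:any} vanishes when $g=g_*$
or $\nu=1$, which gives (i).

For (ii), fix $k\ge1$ and take $t=1/(k+1)$. Then
$K(t)\le1+2t/(1-t)=1+2/k$, so $K(t)^k\le e^2$. Applying \eqref{eq:main}
$k$ times with this $t$ yields
\[
 \Delta(g_k)\le\Delta_t(g_k)
 \le e^2(1-\epsilon)^k\,\Delta_t(g_0)\prod_{i<k}(1-\nu_i),
\]
and $\Delta_t(g_0)\le(k+1)^{D-1}\Delta(g_0)$. This is \eqref{eq:fixed},
whose right-hand side tends to zero because $\epsilon>0$.
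\end{proof}

\subsection{A consequence for the ESS exponents}
\label{app:ess}

Under the ESS rule with a fixed order, \eqref{eq:proposal} and
\eqref{eq:abs} show that any two weights at iteration $k$ differ by a
factor of at most $e^{2D\Delta(g_k)}$. Bounding the ESS by the range of
the weights, as \citet{he2026fixed} also do, gives
\[
 \ESS(\nu)\ge\frac{\sum_iw_i^\nu}{\max_iw_i^\nu}
 \ge B\,e^{-2D\nu\Delta(g_k)}.
\]
Thus every $\nu\in[0,1]$ with $2D\nu\Delta(g_k)\le\log(1/\xi)$ meets the
threshold. By \eqref{eq:fixed}, $\Delta(g_k)$ is bounded and tends to
zero, uniformly over the batches drawn. The exponents $\nu_k$ are
therefore uniformly bounded away from zero and eventually equal one,
after which $g_{k+1}=g_*$ by Theorem~\ref{thm:main}(i).

\end{document}
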